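# Limits of Distributed Learning with Random Features: Nearly Tight Lower Bounds in the Kernel and Feature Evaluation Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Random features and Nyström methods reach the optimal rate $n^{-1/2}$ of kernel regression with about $n^{3/2}$ evaluations of features or of the kernel. Liu, Liu and Wang (2021) suggested that communication and preconditioning might bring the cost of distributed random features down to linear. We prove a lower bound for the Gaussian kernel in high dimension. It applies to every learner that accesses its inputs only through finite-precision kernel values and sampled Fourier features, mixed and selected adaptively. With $Q$ evaluations for training and at most $Q^{2/3}/\log Q$ per prediction, the worst-case excess risk is $\Omega((Q\log^5Q)^{-1/3})$, however many samples are available. The optimal rate therefore requires $\Omega(n^{3/2}/\log^5 n)$ training evaluations in total, unless a single prediction may take nearly $n$. We also obtain the sharp exponent under source and capacity conditions. The proof shows that adaptively chosen inner products between Gaussian samples reveal little about their mean, even at exponentially high precision.

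## 1 Introduction

Kernel ridge regression (KRR) has excess risk $\mathcal O(n^{-1/2})$ on $n$ samples when the target belongs to the reproducing kernel Hilbert space, but it uses $n^2$ kernel values. Several cheaper methods keep this rate. They include Nyström subsampling (Rudi et al., 2015), its preconditioned version FALKON (Rudi et al., 2017), random features (Rudi & Rosasco, 2017), and stochastic gradients with random features (Carratino et al., 2018). Each makes about $\sqrt n$ evaluations per sample, or $n^{3/2}$ in total.

Liu et al. (2021) distribute random feature regression over $m$ machines (DKRR-RF) and add $p$ rounds of Newton-type communication (DKRR-RF-CM). This lowers the load on each machine but leaves the total number of evaluations unchanged. Their Remark 4 proposes preconditioned conjugate gradients as a possible route to linear time. Their conclusion points to the method of Avron et al. (2017), which uses random features together with exact kernel values. A lower bound for this programme must therefore allow both kinds of evaluation.

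This paper makes three contributions. First, for learners with both kinds of access and a restricted prediction cost, we determine the dimension-free risk attainable with $Q$ evaluations, up to logarithms. Second, we deduce that in this model the evaluation counts of DKRR-RF and DKRR-RF-CM are nearly optimal. Linear total cost is impossible, and linear cost per machine needs nearly $\sqrt n$ machines. Third, we extend the bound to fast rates, where the necessary cost is, up to logarithms, $n$ times the effective dimension.

### Related Work

**Kernel queries.** Cesa-Bianchi et al. (2015) bound the optimization error of regularized objectives when few kernel entries are observed. Fernández et al. (2019) show that approximating the dual coefficient vector of KRR takes a number of entries proportional to $n$ times the effective dimension. These are the closest results. They concern the solution of a given optimization problem, which an accurate predictor need not recover, and they do not allow feature evaluations. Backurs et al. (2017) prove conditional time lower bounds for solving kernel problems to high precision.

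**Limited observation.** Lower bounds are known when a learner reads few attributes of each example (Hazan & Koren, 2012), takes adaptive linear measurements (Arias-Castro et al., 2013), or receives short messages about individual samples (Barnes et al., 2020). These techniques already suggest our exponent for features alone. They rely on each observation involving one sample, whereas a kernel value involves two.

## 2 Background

The data $\mathcal D=\{(\mathbf x_i,y_i)\}_{i=1}^n$ are drawn independently from a distribution $\rho$ on $\mathbb R^d\times[-1,1]$. The regression function is $f_\rho(\mathbf x)=\mathbb E[y\mid\mathbf x]$. The excess risk of $f$ is $\|f-f_\rho\|_\rho^2$, where the norm is that of $L^2(\rho_{\mathcal X})$. Throughout,
$$K(\mathbf x,\mathbf x')=\exp(-\|\mathbf x-\mathbf x'\|^2/2),$$
with reproducing kernel Hilbert space $\mathcal H_K$. The *basic setting* consists of all such $\rho$, in all dimensions, with $\|f_\rho\|_K\le1$.

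**Random features.** Let $\boldsymbol\omega\sim N(0,I_d)$ and let $\beta$ be uniform on $[0,2\pi]$. The feature $\psi(\mathbf x;\boldsymbol\omega,\beta)=\sqrt2\cos(\boldsymbol\omega^{\mathrm T}\mathbf x+\beta)$ satisfies $\mathbb E[\psi(\mathbf x)\psi(\mathbf x')]=K(\mathbf x,\mathbf x')$ (Rahimi & Recht, 2007). Ridge regression on $M=\widetilde{\mathcal O}(\sqrt n)$ such features attains the rate $n^{-1/2}$ in the basic setting (Rudi & Rosasco, 2017).

**Distributed random features.** In DKRR-RF, each machine evaluates $M$ features on its $n/m$ samples, and the local ridge solutions are averaged. DKRR-RF-CM then exchanges gradients and local Newton directions, reusing the same feature values.

## 3 Learning with a Budget of Evaluations

**Definition 1.** A *$(Q,T)$-learner with precision $B$* knows $d$ and all the labels. It has unlimited computation, memory and randomness. It accesses the inputs only through the following operations.

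1. Draw a new pair $(\boldsymbol\omega,\beta)$, which is shown to it exactly.
2. Evaluate $\psi(\mathbf x_i;\boldsymbol\omega,\beta)$ for any $i$ and any pair drawn so far.
3. Evaluate $K(\mathbf x_i,\mathbf x_j)$ for any $i,j$.

Values are rounded to the nearest multiple of $2^{-B}$, where $B$ is a positive integer. Each operation may depend on all earlier results. Training uses at most $Q$ operations. To predict at a point $\mathbf x$, the learner starts from its trained state and uses at most $T$ further operations, in which $\mathbf x$ may also serve as an input. If prediction is randomized, $\|\hat f-f_\rho\|_\rho^2$ includes the average over that randomness.

The model covers random features, Nyström methods, leverage score resampling of landmarks or of drawn frequencies, and their combinations with any solver. It covers distributed methods with unlimited communication, by adding up the operations of all machines. Some limit on $T$ is needed, since otherwise all work could be postponed until prediction.

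The model does not cover methods that read input coordinates, optimize frequencies continuously, or create synthetic landmarks.

**Motivation.** Our hard distributions are close to a mixture of two Gaussian classes with means $\pm\theta$, where $\theta$ has $N$ unknown coordinates. The norm constraint permits $\|\theta\|^2\approx1/N$, and failing to locate $\theta$ costs excess risk about $1/N$. With $Q$ scalar linear measurements, $\theta$ can be estimated only to squared error about $N^2/Q$. This suggests that $Q\approx N^3$ operations are needed. The work lies in proving that kernel values offer no shortcut.

## 4 Theoretical Analysis

### 4.1 Lower bound for a given budget

**Theorem 1.** *There is an absolute constant $c>0$ with the following property. For every sufficiently large $Q$ there is a dimension $d=\mathcal O((Q\log^5Q)^{1/3})$ such that, for every sample size $n$ and every $(Q,T)$-learner with*
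$$T\le Q^{2/3}/\log Q\qquad\text{and}\qquad B\le Q,$$
*some distribution on $\mathbb R^d\times\{\pm1\}$ in the basic setting satisfies, with probability at least $1/2$,*
$$\|\hat f-f_\rho\|_\rho^2\ge c\,(Q\log^5Q)^{-1/3}.$$

The same bound follows in expectation, with $c/2$ in place of $c$. The exponent matches the known upper bound. When $n\ge Q^{2/3}$, random feature regression on about $Q^{2/3}$ samples has risk $\widetilde{\mathcal O}(Q^{-1/3})$ within these budgets. Thus extra samples, adaptivity and kernel values together gain at most logarithmic factors in the worst case.

### 4.2 Cost of the optimal rate in distributed learning

**Theorem 2.** *For every $A>0$ there is $c_A>0$ such that the following holds for all sufficiently large $n$. Suppose a $(Q,T)$-learner with $n$ samples, $T\le n/\log^5n$ and $B\le n$ satisfies*
$$\Pr\big(\|\hat f-f_\rho\|_\rho^2\le An^{-1/2}\big)>1/2$$
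*for every distribution in the basic setting, in every dimension. Then*
$$Q\ge c_A\,n^{3/2}/\log^5n.$$
*If training is shared among $m$ machines, some machine needs a budget of at least $c_An^{3/2}/(m\log^5n)$, whatever the amount of communication.*

**Remark 1.** Theorem 2 limits both readings of the linear-time proposal of Liu et al. (2021). Within the model, linear total cost is impossible. For fixed $p$, their Theorem 3 allows $m\lesssim n^{(p+1)/(2p+4)}$ machines. Some machine must then make about $n^{(2p+5)/(2p+4)}$ evaluations, which is superlinear for any preconditioner. The theorem leaves room for linear cost per machine when $m$ is near $\sqrt n$.

**Remark 2.** The main text treats the basic setting. Appendix A gives the bound for fast rates.

### 4.3 Compared with the Related Work

**Comparison of evaluation counts.** Every method in Table 1 predicts with $\widetilde{\mathcal O}(\sqrt n)$ evaluations, well within the range of Theorem 2. Exact KRR uses $n$ evaluations per prediction and lies outside that range.

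*Table 1: Training evaluations per machine for the rate $n^{-1/2}$. Logarithms are omitted. The upper bounds are the published ones, analysed in exact arithmetic.*

| Method | Machines | Evaluations used | Lower bound (Theorem 2) |
|---|---|---|---|
| Random features; FALKON | $1$ | $n^{1.5}$ | $n^{1.5}$ |
| DKRR-RF, in expectation | $n^{0.5}$ | $n$ | $n$ |
| DKRR-RF, in probability | $n^{0.25}$ | $n^{1.25}$ | $n^{1.25}$ |
| DKRR-RF-CM, $p$ rounds | $n^{\frac{p+1}{2p+4}}$ | $n^{\frac{2p+5}{2p+4}}$ | $n^{\frac{2p+5}{2p+4}}$ |

**Novelty and proof techniques.** Earlier kernel query bounds hide a partition of the data into groups of identical points. Features defeat this construction, since a few feature values identify a point's group. We therefore use Gaussian inputs. Kernel values then reveal inner products, and conditioning on them destroys the independence of the samples.

These inner products cannot simply be replaced by independent noise. In dimension $N$, a Gram matrix on many more than $N^{1/3}$ points is already distinguishable from a matrix with independent entries (Bubeck et al., 2016). Brennan et al. (2021) study other fixed patterns of entries. We must handle adaptive patterns with nearly $N$ entries per point.

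We prove a weaker property that suffices. The log-density of the observed inner products has a quadratic lower bound around the observed value, as it would for independent Gaussian noise. We split the coordinates into blocks. Each block absorbs a shift of the answers and passes a much smaller remainder to the next block. The second-order remainder is controlled through likelihood ratios, whose mean is one under any adaptive strategy. The passage from sign vectors to general vectors in Proposition 2 follows the familiar level-set argument for spectral norms (see Bilu & Linial, 2006).

## 5 Conclusion

In the evaluation model, with prediction cost at most $n/\log^5n$, about $n^{3/2}$ evaluations are necessary for the dimension-free rate $n^{-1/2}$. Distribution can share this cost among machines but cannot reduce it by more than logarithmic factors. Three questions remain: (a) removing the logarithms; (b) allowing optimized frequencies and synthetic landmarks; (c) finding the training cost when each prediction may use about $n$ evaluations.

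## A Appendix: Fast Learning Rates

Let $L_K$ be the integral operator of $K$ on $L^2(\rho_{\mathcal X})$, and let $\mathcal N(\lambda)=\operatorname{Tr}((L_K+\lambda I)^{-1}L_K)$. Fix $\gamma\in(0,1]$ and $r\in[1/2,1]$.

**Assumption 1.** $\mathcal N(\lambda)\le4\lambda^{-\gamma}$ for all $\lambda>0$.

**Assumption 2.** $f_\rho=L_K^rg$ for some $g$ with $\|g\|_\rho\le1$.

**Theorem 3.** *There is $c=c(r,\gamma)>0$ with the following property. For every sufficiently large $Q$ there is $d=\mathcal O((Q\log^5Q)^{\gamma/(2r+2\gamma)})$ such that, for every $n$ and every $(Q,T)$-learner with*
$$T\le Q^{\frac{2r+\gamma}{2r+2\gamma}}/\log Q\qquad\text{and}\qquad B\le Q,$$
*some distribution on $\mathbb R^d\times\{\pm1\}$ obeying Assumptions 1–2 satisfies, with probability at least $1/2$,*
$$\|\hat f-f_\rho\|_\rho^2\ge c\,(Q\log^5Q)^{-\frac r{r+\gamma}}.$$

The optimal statistical rate is $n^{-2r/(2r+\gamma)}$ (Caponnetto & De Vito, 2007). For the learners in Theorem 3, it requires $n^{1+\gamma/(2r+\gamma)}$ operations, up to logarithms. Nyström regression with approximate leverage scores uses this many kernel evaluations, again up to logarithms (Rudi et al., 2015; 2018). The exponents therefore agree for every $r$ and $\gamma$ in the stated range.

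## B Appendix: Notation and Preliminary

In Appendices B and C, $Q$ is sufficiently large and $\log^4Q\le N\le Q/16$. Terms $o(1)$ tend to zero as $Q\to\infty$, uniformly over algorithms. Set
$$R=\sqrt{\log Q},\qquad L=\lceil\log_2(10Q)\rceil\le2R^2,\qquad D=\Big\lfloor\frac N{100R^6}\Big\rfloor,\qquad d=(L+1)N.$$
For $1\le\ell\le L+1$, set
$$\varepsilon_\ell=2^{-2^{\ell-1}}/12,\qquad\sigma_\ell=\varepsilon_\ell\sqrt N/4.$$
Then $\sigma_1=\sqrt N/96$ and $\sigma_{\ell+1}=3\varepsilon_\ell^2\sqrt N$.

**Definition 2 (Gram model).** Identify $\theta\in\mathbb R^N$ with $(\theta,0)\in\mathbb R^d$. There are independent vectors $\zeta_i\in\mathbb R^d$ of three kinds:

- $Q$ *hidden samples* with law $N(\theta,I_d)$;
- $16N$ *public samples* with law $N(\theta,I_d)$;
- $Q$ *public frequencies* with law $N(0,I_d)$.

An algorithm sees the public vectors and adaptively queries $Q$ distinct unordered pairs $\{i,j\}$, where $i=j$ is allowed. The answer is
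$$\langle\zeta_i,\zeta_j\rangle+\sqrt2\,\sigma_{L+1}\xi_{ij},$$
with independent standard Gaussians $\xi_{ij}$. There are at most $3Q$ indices.

**Lemma 1.** *Let $(X_e)$ be a finite random array. Suppose $X_G$ has a density $\pi_G$ for every ordered list $G$ of $Q$ distinct entries. Let a deterministic algorithm query $Q$ distinct entries, and let $G(a)$ be its list of queries when the answers are $a\in\mathbb R^Q$. Then its answers have density $a\mapsto\pi_{G(a)}(a)$.*

*Proof.* The algorithm queries the list $G$ exactly when $G(X_G)=G$, and its answers are then $X_G$. Sum over $G$. □

**Lemma 2** (Davidson & Szarek, 2001). *Let $k\le k'$. With probability at least $1-2e^{-s^2/2}$, all singular values of a $k'\times k$ standard Gaussian matrix lie within $\sqrt k+s$ of $\sqrt{k'}$.*

**Definition 3 (Splitting a Gram matrix).** Let $F=(F_i)$ be vectors in $\mathbb R^N$, and write $\|F\|^2=\sum_i\|F_i\|^2$. Let $\alpha_i=\langle F_i,Z\rangle$ with $Z\sim N(0,I_N)$, and put $\alpha_i^s=\operatorname{sign}(\alpha_i)\mathbf 1\{|\alpha_i|>s\}$. Define
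$$(F\star F)_{ij}=\mathbb E_Z\iint_{0<s<s'}\alpha_i^s\,\alpha_j^{s'}\,ds\,ds'.$$
Since $\int_0^\infty\alpha_i^s\,ds=\alpha_i$, we have
$$(F\star F)_{ij}+(F\star F)_{ji}=\langle F_i,F_j\rangle,\qquad|(F\star F)_{ij}|\le\|F_i\|\|F_j\|.\tag{1}$$

## C Appendix: Mean Estimation from Inner Products

**Proposition 1.** *Suppose $0<\eta\le1/400$ and $\eta^2\le N^2/(800Q\log^3Q)$. Let $\theta$ be uniform on the ball of radius $\eta$ in $\mathbb R^N$. Every estimator in the Gram model satisfies*
$$\Pr(\|\hat\theta-\theta\|\le\eta/10)=o(1).$$

By conditioning on its randomness, we may assume the algorithm is deterministic. Until the last step of the proof, fix $\theta$ with $\|\theta\|\le\eta$.

### C.1 Decomposition of the answers

Split $\zeta_i=(u_i,w_i^1,\dots,w_i^L)$ into blocks of length $N$. Write
$$w_i^\ell=q_i^\ell+\varepsilon_\ell p_i^\ell,\qquad q_i^\ell\sim N(0,(1-\varepsilon_\ell^2)I_N),\quad p_i^\ell\sim N(0,I_N),$$
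with all these variables independent. The *public variables* are all $u_i,q_i^\ell,p_i^\ell$ with $i$ public. For $1\le\ell\le L+1$, define
$$\nu_{ij}^\ell=\sum_{k=\ell}^L\langle w_i^k,w_j^k\rangle+\sqrt2\,\sigma_{L+1}\xi_{ij}.$$
The answer to $\{i,j\}$ is $\langle u_i,u_j\rangle+\nu^1_{ij}$. For a fixed list $G$, let $\pi_G^\ell$ be the density of $\nu_G^\ell$ given the public variables. It is everywhere positive.

From now on, $a$ is the vector of answers and $G$ is the list actually queried. Put $\partial i=\{j:\{i,j\}\in G\}$. Call $i$ *light* if it is hidden and $|\partial i|\le D$. At most $2Q/D$ hidden indices are not light.

Let $\mathcal F_\ell$ be generated by the public variables, all $u_i$, and all $q_i^k,p_i^k$ with $k<\ell$. Let $\mathcal G_\ell$ be generated by $\mathcal F_\ell$ and $a$. Both $G$ and $\nu_G^\ell$ are $\mathcal G_\ell$-measurable.

For an array $b=(b_{ij})$, let $b^+\in\mathbb R^Q$ have entry $b_{ij}+b_{ji}$ at $\{i,j\}\in G$. Define
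$$\Phi_\ell(b)=\log\frac{\pi_G^\ell(\nu_G^\ell-b^+)}{\pi_G^\ell(\nu_G^\ell)}.$$
Given $\mathcal F_\ell$, each answer is an entry of $\nu^\ell$ plus a fixed offset. If $b$ is deterministic, Lemma 1 shows that $e^{\Phi_\ell(b)}$ is the likelihood ratio for adding $b_{ij}+b_{ji}$ to these offsets. Hence
$$\mathbb E\,e^{\Phi_\ell(b)}=1\quad\text{for every deterministic }b.\tag{2}$$

**Definition 4.** An array is *supported* if its $(i,j)$ entry vanishes unless $i$ is light and $j\in\partial i$. It is *$\ell$-admissible* if, in addition, every row has Euclidean norm at most $R\sigma_\ell$. A supported array $\Lambda$ is a *slope at level $\ell$* if, for all $\ell$-admissible $b$,
$$\Phi_\ell(b)\ge\langle\Lambda,b\rangle-\frac{\|b\|^2}{\sigma_\ell^2}-(L+1-\ell).\tag{3}$$
Norms and inner products of arrays are the Frobenius ones.

### C.2 Bounds on a slope

**Proposition 2.** *For each $\ell$ there is an event $\mathcal T_\ell\in\mathcal G_\ell$ of probability at least $1-3Q^{-7}$ on which every slope $\Lambda$ at level $\ell$ has entries bounded in absolute value by $26R/\sigma_\ell$ and satisfies*
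$$|\langle\Lambda,F\star F\rangle|\le\frac{26R^3\sqrt D}{\sigma_\ell}\|F\|^2\tag{4}$$
*for all $F$ vanishing outside the light indices, as well as*
$$\Big|\sum_{i,j\text{ light}}\Lambda_{ij}\Big|\le\frac{14QR}{\sigma_\ell\sqrt D}.\tag{5}$$

*Proof.* We use two deterministic families of arrays.

The first consists of the arrays $b_{ij}=R\sigma_\ell\,v_iv'_j/\sqrt{k_i}$, where $v,v'$ have entries in $\{0,\pm1\}$ and $k_i\in\{1,\dots,D\}$. At most $Q^{3k}$ of them have $|\operatorname{supp}v|+|\operatorname{supp}v'|=k$. For these, and each $k\ge1$, require $\Phi_\ell(b)\le10kR^2$.

The second consists of the arrays
$$b_{ij}=\pm\frac{R\sigma_\ell}{\sqrt D}\mathbf 1\{i,j\text{ hidden and outside }H\},\qquad|H|\le2Q/D.$$
There are at most $Q^{3Q/D}$ of them. For these, require $\Phi_\ell(b)\le10R^2Q/D$.

Let $\mathcal T_\ell$ be the event that all requirements hold. Equation (2), Markov's inequality and a union bound give its probability. On this event we may choose a member of either family using the realized $G$. Restricting it to queried pairs does not change $\Phi_\ell$.

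Take $H$ to be the set of hidden indices that are not light. The restricted array of the second family is admissible, and $\|b\|^2/\sigma_\ell^2\le2R^2Q/D$. Now (3) and $L\le2R^2$ give (5).

Next fix a sign vector $v'$ with nonempty support $U$. Put $k_i=|\partial i\cap U|$ and $h_i=\sum_j\Lambda_{ij}v'_j$. Let $S'$ be any set of light indices with $k_i\ge1$. Choose $v_i=\pm1$ on $S'$ so that $v_ih_i=|h_i|$, and $v_i=0$ elsewhere. Each nonzero row of the restricted array of the first family has norm $R\sigma_\ell$. By (3),
$$\sum_{i\in S'}\frac{|h_i|}{\sqrt{k_i}}\le\frac{13R}{\sigma_\ell}(|S'|+|U|).\tag{6}$$
Taking singletons bounds the entries of $\Lambda$.

Now let $S$ and $U$ be sets of light indices with $|U|\le|S|$. Apply (6) to $S'=\{i\in S:\sqrt{k_i}>s\}$ and integrate over $0<s<\sqrt D$. Since $h_i=0$ when $k_i=0$, and $\sum_ik_i\le D|U|$,
$$\sum_{i\in S}|h_i|\le\frac{13R}{\sigma_\ell}\Big(\sum_{i\in S}\sqrt{k_i}+|U|\sqrt D\Big)\le\frac{26R\sqrt D}{\sigma_\ell}\sqrt{|S||U|}.\tag{7}$$

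In Definition 3, let $n_s=|\operatorname{supp}\alpha^s|$. For $s<s'$ we have $n_{s'}\le n_s$, so (7) bounds $|(\alpha^s)^{\mathrm T}\Lambda\alpha^{s'}|$. If $\alpha_{(k)}$ is the $k$th largest of the $|\alpha_i|$, then
$$\int_0^\infty\sqrt{n_s}\,ds=\sum_k\alpha_{(k)}(\sqrt k-\sqrt{k-1})\le\|\alpha\|\sqrt{1+\log(3Q)}\le\sqrt2R\|\alpha\|.$$
Integrating over $s<s'$ and using $\mathbb E_Z\|\alpha\|^2=\|F\|^2$ proves (4). □

### C.3 Existence of a slope

**Proposition 3.** *There is an event $\mathcal E_1\in\mathcal G_1$ of probability $1-o(1)$ on which a slope at level $1$ exists.*

*Proof.* We construct events $\mathcal E_\ell\in\mathcal G_\ell$, and $\mathcal G_\ell$-measurable slopes on them, by downward induction.

At level $L+1$ the noise is independent Gaussian, so
$$\Phi_{L+1}(b)=\frac{\langle\nu_G^{L+1},b^+\rangle}{2\sigma_{L+1}^2}-\frac{\|b^+\|^2}{4\sigma_{L+1}^2}.$$
Since $\|b^+\|^2\le4\|b\|^2$, a slope always exists.

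Suppose $\Lambda'$ is a slope at level $\ell+1$ on $\mathcal E_{\ell+1}$. Drop the index $\ell$ from $q,p,w,\varepsilon$. Let $\mathcal R_\ell$ be the event that, for every set $J$ of at most $D$ indices, the matrices $(q_j)_{j\in J}$ and $(p_j)_{j\in J}$ have all singular values in $[\sqrt N/2,2\sqrt N]$. There are $e^{o(N)}$ such sets. Lemma 2 and $N\ge\log^4Q$ therefore give $\Pr(\mathcal R_\ell^c)\le Q^{-7}$. Define
$$\mathcal A_\ell=\mathcal E_{\ell+1}\cap\mathcal T_{\ell+1}\cap\mathcal R_\ell,\qquad\mathcal E_\ell=\{\Pr(\mathcal A_\ell\mid\mathcal G_\ell)\ge1/2\}.$$
By Lemma 1 and Bayes' rule, the law of the hidden $(q_i,p_i)$ given $\mathcal G_\ell$ has density
$$\frac{\pi_G^{\ell+1}\big(\nu_G^\ell-(\langle w_i,w_j\rangle)_G\big)}{\pi_G^\ell(\nu_G^\ell)}\tag{8}$$
relative to their prior. We use this version of the conditional law, so that what follows holds for all $b$ simultaneously.

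*Absorbing a shift.* Let $b$ be $\ell$-admissible, with rows $b_i$. For light $i$, let $F_i$ be the minimum-norm solution of
$$\varepsilon\langle F_i,q_j\rangle=b_{ij}\qquad(j\in\partial i).$$
It exists almost surely, since $|\partial i|\le N$. Put $F_i=0$ for the other indices. With $G$ fixed, $F$ is linear in $b$ and does not depend on $p$. Define the supported array
$$b'_{ij}=-\varepsilon^2\langle F_i,p_j\rangle+\varepsilon^2(F\star F)_{ij}\qquad(j\in\partial i).$$
Expanding the inner products and using (1) gives
$$(\langle w_i-\varepsilon F_i,w_j-\varepsilon F_j\rangle)_G=(\langle w_i,w_j\rangle)_G-b^++(b')^+.$$

Write $\pi_G^\ell(\nu_G^\ell-b^+)$ as an integral of $\pi_G^{\ell+1}$ over the hidden $(q_i,p_i)$. For each $q$, substitute $p\mapsto p-F$. This translation moves only hidden variables. By (8),
$$e^{\Phi_\ell(b)}=\mathbb E\Big[\exp\Big(\sum_i\langle p_i,F_i\rangle-\tfrac12\|F\|^2+\Phi_{\ell+1}(b')\Big)\,\Big|\,\mathcal G_\ell\Big].\tag{9}$$

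*Bounding the remainder.* On $\mathcal A_\ell$,
$$\|F_i\|\le\frac{2\|b_i\|}{\varepsilon\sqrt N}=\frac{\|b_i\|}{2\sigma_\ell}\le\frac R2,$$
and, by (1),
$$\|b'_i\|\le\varepsilon^2\|F_i\|\Big(2\sqrt N+\frac{R\sqrt D}2\Big)\le\sigma_{\ell+1}\|F_i\|.$$
Thus $b'$ is $(\ell+1)$-admissible and $\|b'\|^2/\sigma_{\ell+1}^2\le\|F\|^2$. By (4) and the choice of $D$,
$$\varepsilon^2|\langle\Lambda',F\star F\rangle|\le\frac{26R^3\sqrt D}{3\sqrt N}\|F\|^2\le\|F\|^2.$$
Apply (3) at level $\ell+1$. Since $\frac52\|F\|^2\le\|b\|^2/\sigma_\ell^2$, the exponent in (9) is, on $\mathcal A_\ell$, at least
$$\underbrace{\sum_i\langle p_i,F_i\rangle-\varepsilon^2\sum_{i,j}\Lambda'_{ij}\langle F_i,p_j\rangle}_{Y(b)}\;-\;\frac{\|b\|^2}{\sigma_\ell^2}-(L-\ell).$$
The functional $Y$ is linear in $b$, and its coefficients are bounded on $\mathcal A_\ell$.

On $\mathcal E_\ell$, restrict (9) to $\mathcal A_\ell$ and apply Jensen's inequality:
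$$\Phi_\ell(b)\ge\mathbb E[Y(b)\mid\mathcal G_\ell,\mathcal A_\ell]-\frac{\|b\|^2}{\sigma_\ell^2}-(L-\ell)-\log2.$$
The first term is linear in $b$ and defines a slope at level $\ell$.

Finally, Markov's inequality gives
$$\Pr(\mathcal E_\ell^c)\le2\Pr(\mathcal A_\ell^c)\le2\Pr(\mathcal E_{\ell+1}^c)+8Q^{-7}.$$
As $2^L\le20Q$, we obtain $\Pr(\mathcal E_1^c)\le160Q^{-6}$. □

### C.4 Proof of Proposition 1

*Proof.* Let $O$ consist of the public variables and the answers, and let $P_\theta(O)$ be its density. Let $\mathcal A_0$ be the intersection of $\mathcal E_1\cap\mathcal T_1$ with the event that $\|(u_j)_{j\in J}\|_{\rm op}\le3\sqrt N$ for all $|J|\le D$. By Lemma 2 and Propositions 2–3, $\Pr(\mathcal A_0)=1-o(1)$, uniformly in $\theta$.

Let $H$ be the set of samples, hidden or public, that are not light. Then $|H|\le16N+2Q/D$. For $\|\Delta\|\le\eta$, define the supported array
$$b_{ij}^\Delta=\langle\Delta,u_j\rangle+\tfrac12\|\Delta\|^2\mathbf 1\{j\text{ light}\}\qquad(i\text{ light},\ j\in\partial i).$$
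By Lemma 1, $P_{\theta+\Delta}(O)$ is an integral of $\pi_G^1(a-(\langle u_i,u_j\rangle)_G)$ over the hidden $u_i$, multiplied by the density of the public variables. Substitute $u_i\mapsto u_i+\Delta$ for light $i$. This gives
$$\frac{P_{\theta+\Delta}(O)}{P_\theta(O)}=\mathbb E_\theta\Big[\exp\Big(\sum_{i\in H}\big(\langle\Delta,u_i-\theta\rangle-\tfrac12\|\Delta\|^2\big)+\Phi_1(b^\Delta)\Big)\,\Big|\,O\Big].\tag{10}$$

On $\mathcal A_0$, each row of $b^\Delta$ has norm at most $4\eta\sqrt N\le R\sigma_1$, so (3) applies. Average the exponent over $\Delta$ uniform on the ball of radius $\eta$. Terms odd in $\Delta$ vanish. Since $\mathbb E_\Delta\langle\Delta,u_j\rangle^2\le9\eta^2$, for large $Q$ we have
$$\frac{\mathbb E_\Delta\|b^\Delta\|^2}{\sigma_1^2}\le\frac{19Q\eta^2}{\sigma_1^2}\le\frac{Q\eta^2}D.$$
By (5), also for large $Q$,
$$\frac{\eta^2}2\Big|\sum_{i,j\text{ light}}\Lambda_{ij}\Big|\le\frac{Q\eta^2}D.$$
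The averaged exponent is therefore at least
$$-8N\eta^2-3Q\eta^2/D-L\ge-N+1,$$
because the hypothesis implies $Q\eta^2/D\le N/4$.

With probability $1-o(1)$ we have $\Pr(\mathcal A_0\mid O)\ge1/2$. In that case (10) and Jensen's inequality in $\Delta$ give
$$\mathbb E_\Delta P_{\theta+\Delta}(O)\ge e^{-N}P_\theta(O).$$
Let $\bar P$ be the average of $P_{\theta'}$ over the centered ball of radius $2\eta$. The left side is at most $2^N\bar P(O)$. Hence $P_\theta(O)\le(2e)^N\bar P(O)$ with probability $1-o(1)$.

Now average over $\theta$. For each $O$, the ball of radius $\eta/10$ around $\hat\theta(O)$ has prior mass at most $10^{-N}$. Thus
$$\Pr(\|\hat\theta-\theta\|\le\eta/10)\le o(1)+(2e/10)^N=o(1).\qquad\square$$

## D Appendix: Proof of Theorem 3

Here $Q$ is again the training budget. We use the Gram model with budget $\bar Q=51Q$, so that $L=\lceil\log_2(10\bar Q)\rceil$. For a large absolute constant $C_1$, set
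$$N=\Big\lceil\frac{(C_1Q\log^5Q)^{\gamma/(2r+2\gamma)}}{L+1}\Big\rceil,\qquad d=(L+1)N,\qquad t=(2d)^{-1/\gamma},\qquad\eta=\frac{t^r}2.$$
Then $d^{2+2r/\gamma}\ge C_1Q\log^5Q$, and hence
$$Q\eta^2\le\frac{(L+1)^2N^2}{C_1\log^5Q}.$$
For large $C_1$ and $Q$, all hypotheses of Proposition 1 therefore hold with $\bar Q$. Moreover,
$$\eta^2\asymp(Q\log^5Q)^{-r/(r+\gamma)},\qquad NT\le Q,\qquad Q\eta^6=o(1).\tag{11}$$
The second relation uses $\gamma/(2r+2\gamma)\le1/3$. The third uses $\eta^4\le d^{-2}$.

### D.1 The hard distributions

Write inputs as $\mathbf x=\sqrt\mu\,z$, where $\mu=t/(1-t)^2$. Define
$$\varphi(z)=\exp\Big(-\frac{t\|z\|^2}{2(1-t)}\Big),\qquad f_\theta(z)=\tfrac12\varphi(z)\langle\theta,z\rangle.$$
For $\|\theta\|\le\eta$ we have $|f_\theta|\le\eta/(2\sqrt t)\le1/4$. Let $\rho_\theta$ be the law with
$$z\sim\tfrac12N(\theta,I_d)+\tfrac12N(-\theta,I_d),\qquad y\in\{\pm1\},\qquad\mathbb E[y\mid z]=f_\theta(z).$$

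**Proposition 4.** *For $\|\theta\|\le\eta$, the law $\rho_\theta$ satisfies Assumptions 1–2, and $\|f_\theta\|_K\le1$.*

*Proof.* Let $\Gamma=N(0,I_d)$. Under $\Gamma$, the kernel $\exp(-\mu\|z-z'\|^2/2)$ has eigenvalues
$$(1-t)^dt^{k_1+\dots+k_d},\qquad k\in\mathbb N_0^d,$$
and the functions $z_j\varphi(z)$ have eigenvalue $\lambda_1=t(1-t)^d\ge t/2$. This is the classical Hermite expansion (Rasmussen & Williams, 2006, Section 4.3.1).

The $\gamma$th powers of the eigenvalues sum to at most $(1-t^\gamma)^{-d}\le2$. Since $s/(s+\lambda)\le(s/\lambda)^\gamma$, the effective dimension under $\Gamma$ is at most $2\lambda^{-\gamma}$. Translating the inputs preserves the spectrum. Let $C_\pm$ be the covariance operators on $\mathcal H_K$ of the two mixture components, and let $C=(C_++C_-)/2$. Then
$$\mathcal N(\lambda)=\sum_\pm\operatorname{Tr}\big((C+\lambda I)^{-1}C_\pm/2\big)\le\sum_\pm\operatorname{Tr}\big((C_\pm+2\lambda I)^{-1}C_\pm\big)\le4\lambda^{-\gamma}.$$

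Since $f_\theta$ is an eigenfunction under $\Gamma$ and $\|f_\theta\|_{L^2(\Gamma)}\le\eta/2$,
$$\|L_K^{-1/2}f_\theta\|_\rho\le\|f_\theta\|_K\le\eta\lambda_1^{-1/2}\le1.$$
The density of the mixture relative to $\Gamma$ is $\kappa(z)=e^{-\|\theta\|^2/2}\cosh\langle\theta,z\rangle\ge1/4$. The function $g_1=f_\theta/(\lambda_1\kappa)$ satisfies $L_Kg_1=f_\theta$ and $\|g_1\|_\rho\le\eta/\lambda_1$. Hölder's inequality in an eigenbasis of $L_K$ now gives
$$\|L_K^{-r}f_\theta\|_\rho\le\|L_K^{-1/2}f_\theta\|_\rho^{2-2r}\,\|L_K^{-1}f_\theta\|_\rho^{2r-1}\le\eta\lambda_1^{-r}\le1.\qquad\square$$

### D.2 Simulation of a learner

**Proposition 5.** *Train the learner on $\rho_\theta$ and run it on $16N$ independent test inputs. The joint law of these inputs and predictions can be simulated in the Gram model with budget $\bar Q$, up to total variation $o(1)$, uniformly in $n$ and $\|\theta\|\le\eta$.*

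*Proof.* By (11), the whole experiment uses at most $17Q$ operations.

*Sample size.* The law $\rho_\theta$ is invariant under $(z,y)\mapsto(-z,-y)$. Hence $y$ is uniform and independent of $yz$. We generate all labels in advance. When a sample is first evaluated, we assign its value of $yz$ from a pool of $\bar Q$ independent vectors. This preserves the law of the experiment for every $n$.

*Change of distribution.* Let $\tilde\rho_\theta$ have the same input law as $\rho_\theta$, labels in $\{\pm1\}$, and regression function
$$\tilde f_\theta(z)=\tfrac12\varphi(z)\tanh\langle\theta,z\rangle.$$
It has the same symmetry. Since $|s-\tanh s|\le|s|^3/3$,
$$\chi^2(\rho_\theta\,\|\,\tilde\rho_\theta)=\mathbb E\frac{(f_\theta-\tilde f_\theta)^2}{1-\tilde f_\theta^2}=\mathcal O(\eta^6).$$
Relative entropy is bounded by $\chi^2$ and is additive. By Pinsker's inequality and (11), drawing the pool from $\tilde\rho_\theta$ changes the experiment by $o(1)$ in total variation.

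Writing $\Gamma(\cdot)$ for the standard Gaussian density, $yz$ has the following density under $\tilde\rho_\theta$:
$$v\longmapsto\Gamma(v-\theta)\frac{1+\varphi(v)/2}2+\Gamma(v+\theta)\frac{1-\varphi(v)/2}2.$$
It is therefore distributed as $s\zeta$, where $\zeta\sim N(\theta,I_d)$ and $s=\pm1$ has conditional mean $\varphi(\zeta)/2$. This mean depends only on $\|\zeta\|^2$.

*Answering evaluations.* Use the hidden samples for the vectors $\zeta$. Use the public samples, with independent uniform signs, as test inputs. Use the public frequencies for the draws of $\boldsymbol\omega$, and generate the phases independently.

On first use of a hidden sample, query its squared norm and generate $s$. Each kernel or feature value is then determined by known signs and at most three inner products. So $51Q$ queries suffice. Repeated answers are reused, and unused queries are padded.

*Precision.* With probability $1-o(1)$, the noise on every pair is at most $2^{-9Q}$. All signs can then be coupled to their exact versions, except with probability $o(1)$. Every computed kernel or feature value is within $2^{-8Q}$ of its true value.

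It remains to check that rounding gives the same answers. There are $\mathcal O(Q^2)$ pairs and sign choices, and $\mathcal O(2^Q)$ rounding thresholds.

- A feature has a uniform phase. It lies within $2^{-8Q}$ of a given threshold with probability $\mathcal O(2^{-4Q})$.
- Every threshold has absolute value at least $2^{-Q-1}$. For a kernel value with $i\ne j$, the same event therefore confines $\|\zeta_i\pm\zeta_j\|^2/2$ to an interval of length $\mathcal O(2^{-7Q}/\mu)$. This variable is noncentral chi-squared with $d\ge3$ degrees of freedom, so its density is at most $1/2$. Also, $1/\mu$ is polynomial in $Q$.

Diagonal kernel values equal one and need no query. A union bound shows that all rounded answers agree with probability $1-o(1)$. □

### D.3 Proof of Theorem 3

*Proof.* Let $c_1=(80e^2)^{-2}$. Suppose that, for every $\|\theta\|\le\eta$, the learner has excess risk below $c_1\eta^2$ with probability greater than $1/2$.

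Draw test inputs $z_1^*,\dots,z_{16N}^*$. By Markov's inequality, conditionally on training, the event
$$\sum_j\big(\hat f(z_j^*)-f_\theta(z_j^*)\big)^2\le64Nc_1\eta^2\tag{12}$$
has overall probability at least $3/8$.

The vector $(f_\theta(z_j^*))_j$ equals $W\theta$, where row $j$ of $W$ is $\varphi(z_j^*)/2$ times the first $N$ coordinates of $z_j^*$. With probability $1-o(1)$, all $\|z_j^*\|^2\le4d$, and hence all $\varphi(z_j^*)\ge e^{-2}$.

Up to row signs, the matrix of those first coordinates is a $16N\times N$ standard Gaussian matrix plus a matrix of norm at most $4\eta\sqrt N$. By Lemma 2, its least singular value is at least $2\sqrt N$ with probability $1-o(1)$. The least singular value of $W$ is then at least $e^{-2}\sqrt N$.

Let $\hat\theta$ be the least-squares fit of $W\hat\theta$ to the predictions. By (12), with probability at least $3/8-o(1)$,
$$\|\hat\theta-\theta\|\le8e^2\sqrt{c_1}\,\eta=\eta/10.$$
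Proposition 5 turns this into an estimator in the Gram model with success probability at least $3/8-o(1)$ for every $\theta$. This contradicts Proposition 1.

Hence some $\rho_\theta$ forces excess risk at least $c_1\eta^2$ with probability at least $1/2$. Proposition 4 and (11) complete the proof. □

## E Appendix: Proof of Theorems 1 and 2

*Proof.* Theorem 1 is Theorem 3 with $r=1/2$ and $\gamma=1$. Its hard distributions lie in the basic setting by Proposition 4.

For Theorem 2, put $Q_*=\lfloor c_An^{3/2}/\log^5n\rfloor$. Choose $c_A$ so small that $c(Q_*\log^5Q_*)^{-1/3}>An^{-1/2}$ for all large $n$. For such $n$ we also have $B\le Q_*$ and
$$T\le n/\log^5n\le Q_*^{2/3}/\log Q_*.$$
A learner with training budget at most $Q_*$ would contradict Theorem 1. The bound per machine follows because the machines' budgets add up to a valid total budget. □
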